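# The Exact Oracle Complexity of the RAMDA Subproblem under a Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized adaptive methods such as RAMDA of Huang and Lee repeatedly minimize a regularizer plus a known diagonal quadratic, using only the Euclidean proximal operator of the regularizer. We determine how well this can be done when the regularizer is nonconvex. For every number $T$ of proximal calls and a general Kurdyka–Łojasiewicz (KL) inequality on the initial sublevel set, we compute the minimax objective gap exactly. It is obtained by iterating an Abel integral equation, and an over-relaxed proximal gradient method attains it. Under a Polyak–Łojasiewicz inequality with constant $\nu$, with initial gap $\Delta$ and preconditioner entries in $[\mu,L]$, the value is
$$(1-\omega^2)^2\cos^{2(T-1)}(\pi\omega/2)\,\Delta,\qquad \omega^2=\nu/(\nu+L-\mu).$$
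We also obtain the exact minimax mean squared subgradient norm when no KL inequality is assumed. The lower bounds hold for randomized solvers that receive global proximal points at arbitrary step sizes, even if the preconditioner differs from a multiple of the identity in only one entry.

## 1 Introduction

Structured neural networks are often trained by combining a nonsmooth regularizer with a diagonal preconditioner. The resulting subproblem usually has no closed-form solution, even when the Euclidean proximal operator of the regularizer does. In their method RAMDA, Huang and Lee [1] solve it by proximal gradient (PG). Their Theorem 1 shows that PG finds a subgradient of norm at most $\epsilon$ in $O(\log\epsilon^{-1})$ iterations for convex regularizers, and in $O(\epsilon^{-2})$ iterations for nonconvex ones.

Both rates can be derived from a lower bound on the slope of the subproblem. A convex regularizer makes the slope at least a multiple of the square root of the objective gap. In the nonconvex case, the slope exceeds $\epsilon$ until the solver stops. KL inequalities describe these two situations and those in between. This work asks for the best possible solver given such an inequality.

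Three difficulties arise. (i) *The quadratic is known*: all hardness must lie in the regularizer, and one call solves the problem if the preconditioner is scalar. (ii) *The oracle is global*: a call with a long step solves a nonconvex problem to optimality, and could skip the chain of coordinates on which lower bounds usually rely. (iii) *Constants matter*: for a linear rate, a constant factor lost in the iteration count is an exponential factor in the error.

We handle these with one family of plane arcs. Joined in successive coordinate planes, the arcs form a valley that the oracle reveals one arc at a time. The same arcs index auxiliary proximal problems that prove the matching upper bound. Our contributions are the following.

1. ***The exact minimax gap under a KL inequality***: The upper and lower bounds coincide for every budget and every slope profile in Definition 1.
2. ***The optimal linear rate***: Under the Polyak–Łojasiewicz (PL) inequality, PG with a constant relaxation factor is exactly optimal.
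3. ***The limit of the nonconvex guarantee of [1]***: The exponent in $O(\epsilon^{-2})$ cannot be improved, and we find the exact optimal mean squared residual.

## 2 Related Work

**Rates under KL inequalities.** The KL inequality is a standard tool for analyzing nonconvex PG [2], and its PL case gives linear rates [4]. Closest in spirit to our upper bound is [3], which bounds descent methods for convex KL functions by a one-dimensional proximal sequence. Performance estimation gives sharp rates for the related difference-of-convex algorithm [5, 6], and has also been applied to its extrapolated variant [7]. These works analyze particular methods.

**Lower bounds.** For smooth functions with a gradient oracle, the orders $\epsilon^{-2}$ for stationarity [8] and $(L/\nu)\log\epsilon^{-1}$ under PL [9] are optimal up to constants. The closest lower bound is that of Hamaguchi, Marumo and Takeda [10]. They show that deterministic methods need $\Omega(\epsilon^{-2})$ projections onto a convex set to find a stationary point of a known nonconvex quadratic. After a shift of curvature, their model is ours restricted to steps for which the proximal problem is convex. Exact minimax values are known for smooth convex and strongly convex classes [11, 12]. We know of no earlier exact value for a nonconvex PL or KL class.

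**Scaled proximal operators.** For convex regularizers, a rank-one change of metric reduces to scalar root finding [13]. A nonconvex version of that procedure is used in [14]. Our hard instance shows that, without convexity, a rank-one increase of the metric is already as hard as any preconditioner with the same spectral range.

**Borrowed tools.** Our potential is the forward–backward envelope [15]. Lemma 2 extends De Giorgi's variational interpolation [16, Chapter 3] to a moving center. The random rotation argument follows [17, 8].

## 3 Problem Setting

After absorbing the weight of the regularizer and dropping constants, the subproblems in [1] have the form
$$\min_{W\in\mathbb R^n}\ Q(W):=\psi(W)+\langle b,W\rangle+\tfrac12\langle W,PW\rangle. \tag{1}$$
Here $P$ is diagonal with entries in $[\mu,L]$, where $0<\mu<L$, and $\psi$ is proper, lower semicontinuous and bounded below. We write
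$$Q^*=\min Q,\qquad D=L-\mu,\qquad |\partial Q|(W)=\operatorname{dist}(0,\partial Q(W)),$$
where $\partial$ is the limiting subdifferential. For a starting point $Z^0$, the inexactness condition of [1] is
$$|\partial Q|(\hat W)\le\epsilon,\qquad Q(\hat W)\le Q(Z^0). \tag{2}$$

A *call* specifies any $Z\in\mathbb R^n$ and any $\lambda>0$. It returns a point of
$$\operatorname{prox}_{\psi/\lambda}(Z)=\arg\min_W\ \psi(W)+\tfrac\lambda2\|W-Z\|^2$$
and the value of $\psi$ there. Ties are broken lexicographically.

A *solver* knows $b,P,Z^0$ and the parameters of the problem class. It makes at most $T\ge1$ calls and outputs any point $\hat W$. Its decisions are Borel functions of a random seed and the previous answers. We also tell it $Q^*$, although only one of our three solvers uses this value.

**Definition 1 (Profile).** A *profile* is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ that is positive and $C^1$ on $(0,\infty)$. For $\Delta>0$, the class $\mathcal C(\varphi,\Delta)$ consists of the instances, in any dimension, with $Q(Z^0)-Q^*\le\Delta$ and
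$$|\partial Q|(W)\ge\varphi(Q(W)-Q^*)\qquad\text{whenever } Q(W)-Q^*\le\Delta. \tag{3}$$

In the usual KL terminology, $1/\varphi$ is the derivative of the desingularizing function. Every Łojasiewicz exponent in $(0,1)$ is covered, and PL is the case $\varphi(e)=\sqrt{2\nu e}$.

## 4 Subproblem Solver

Let $M=LI-P$ and $\|W\|_M^2=\langle W,MW\rangle$. A PG step from $Z$ with step size $1/L$ returns a minimizer in the definition of the envelope
$$H(Z):=\min_W\ Q(W)+\tfrac12\|W-Z\|_M^2, \tag{4}$$
so one call evaluates $H(Z)$. Our solver extrapolates this step.

> **Algorithm 1: Relaxed PG**
>
> For $k=1,\dots,T$:
>
> 1. $X^k\leftarrow\operatorname{prox}_{\psi/L}\big(Z^{k-1}-(b+PZ^{k-1})/L\big)$
> 2. $Z^k\leftarrow Z^{k-1}+\beta_k(X^k-Z^{k-1})$
>
> Output $X^T$.

To choose $\beta_k$, define
$$\mathcal E(e)=e+\frac{\varphi(e)^2}{2D},\qquad \Phi=\varphi\circ\mathcal E^{-1}.$$
For $E>0$, let $E^+\in(0,E)$ be the unique solution of the Abel equation
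$$\int_{E^+}^{E}\frac{dy}{\Phi(y)\sqrt{E-y}}=\frac{\pi}{\sqrt{2D}}. \tag{5}$$
Lemma 1 shows that it exists. With $E=H(Z^{k-1})-Q^*$, we set
$$\beta_k=\frac{\sqrt{2(E-E^+)}}{\|X^k-Z^{k-1}\|_M}. \tag{6}$$
If $E=0$, then $X^k$ is optimal and we return it. Otherwise the denominator is positive by Lemma 3.

## 5 Analysis

This section states the results. The proofs are in the appendix. Let $e_1\in(0,\Delta)$ be the unique solution of
$$\int_{e_1}^{\Delta}\frac{de}{\varphi(e)}=\frac{\varphi(e_1)}{D}, \tag{7}$$
and define
$$E_1=\mathcal E(e_1),\qquad E_{k+1}=E_k^+,\qquad e_k=\mathcal E^{-1}(E_k).$$

**Theorem 1.** *On every instance in $\mathcal C(\varphi,\Delta)$, Algorithm 1 with (6) satisfies $Q(X^T)-Q^*\le e_T$.*

The next result shows that no solver does better.

**Theorem 2.** *Fix $\varphi,\Delta,\mu,L,T$ and $\eta>0$. For all sufficiently large $n$, let $P=\operatorname{Diag}(\mu,\dots,\mu,L)$ and $b=Z^0=0$. For every solver there is a locally Lipschitz $\psi$, bounded below, such that*
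$$Q^*=0,\qquad Q(0)\le\Delta,\qquad |\partial Q|\ge\varphi(\min\{Q,\Delta\})\ \text{ on }\mathbb R^n, \tag{8}$$
*and $Q(\hat W)\ge e_T-\eta$ with probability at least $1-\eta$. Consequently,*
$$\inf_{\rm solvers}\ \sup_{\mathcal C(\varphi,\Delta)}\ \mathbb E\,[Q(\hat W)-Q^*]=e_T.$$

Under PL the recursion has a closed form, and an optimal solver needs no function values.

**Theorem 3.** *Let $\varphi(e)=\sqrt{2\nu e}$ and $\omega=\sqrt{\nu/(\nu+D)}$. Then*
$$e_T=(1-\omega^2)^2\cos^{2(T-1)}(\pi\omega/2)\,\Delta,$$
*and Algorithm 1 with $\beta_k\equiv\sin(\pi\omega/2)/\omega$ attains this value.*

A convex regularizer gives (3) with $\nu=\mu$, and the proof in [1] uses the contraction factor $1-\mu/L$. The best factor obtainable from this PL inequality alone is
$$\cos^2\Big(\frac\pi2\sqrt{\frac\mu L}\Big)=1-\frac{\pi^2}{4}\,\frac\mu L+O\Big(\frac{\mu^2}{L^2}\Big).$$
For ill-conditioned preconditioners, the corresponding iteration bound can therefore be divided by $\pi^2/4$ and by no more. Acceleration to $\sqrt{L/\mu}$, which is possible for convex $\psi$, requires more than this inequality.

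Finally, we drop (3) and consider the measure in (2). Put $\tau_T=1+\frac{\pi^2}{8}(T-1)$.

**Theorem 4.** *Over all instances with $Q(Z^0)-Q^*\le\Delta$,*
$$\inf_{\rm solvers}\ \sup_{\rm instances}\ \mathbb E\,|\partial Q|(\hat W)^2=\frac{D\Delta}{\tau_T}.$$
*The value is attained by a solver that uses no function values and always satisfies $Q(\hat W)\le Q(Z^0)$. If $\epsilon^2<D\Delta/\tau_T$, then for every solver there are instances on which (2) holds with arbitrarily small probability.*

The solver in Theorem 4 is Algorithm 1 with $\beta_k\equiv\pi/2$, a random stopping time, and a random final call.

## 6 Conclusions

We determined the exact value of $T$ proximal calls for the nonconvex subproblems of regularized adaptive methods. The preconditioner enters only through the spread $L-\mu$, and over-relaxation suffices for optimality.

The lower bound uses large dimension and a purpose-built regularizer, so particular regularizers may allow faster solvers. It also uses the fact that (3) is imposed only on a sublevel set. We leave open the exact value under a global KL inequality, and whether knowledge of $Q^*$ can be removed for every profile.

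## Appendix A: Proofs

Dividing $Q$ by $a>0$ divides $\mu,L,\Delta,e_k,E_k$ by $a$ and replaces $\varphi(e)$ by $\varphi(ae)/a$. It leaves Algorithm 1 and the available proximal points unchanged. We may therefore take $Q^*=0$ and, except in Section A.3, $D=1$. Then $0\preceq M\preceq I$.

### A.1 Arcs and an interpolation inequality

For $h\in C^2[0,\pi/2]$, put $p=h'$, $v=h+h''$ and
$$\gamma=(\gamma_1,\gamma_2)=(p\cos\theta+h\sin\theta,\ \ p\sin\theta-h\cos\theta).$$
Direct calculation gives
$$\gamma'=v\,(\cos\theta,\sin\theta),\qquad \|\gamma\|^2=h^2+p^2,\qquad p=\gamma_1\cos\theta+\gamma_2\sin\theta. \tag{9}$$

Call $h$ *admissible* if $h(0)=0$, $p>0$, and $v(\theta)/\theta$ lies between two positive constants on $(0,\pi/2]$. Then $\gamma_2$ is positive for $\theta>0$ and has exact order $\theta^3$. On $(0,\pi/2]$ define
$$c=\frac h{\sin\theta},\qquad \kappa=\frac{h\cos\theta}{\gamma_2},\qquad \sigma=1+\kappa=\frac{p\sin\theta}{\gamma_2},\qquad m=\frac{p+p'\cot\theta}{p^2}.$$
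These functions satisfy
$$c'=\frac{\gamma_2}{\sin^2\theta},\qquad \Big(\frac\kappa h\Big)'=-m\sigma^2,\qquad \|\gamma-(c,0)\|=\frac p\sigma. \tag{10}$$
Also $m>0$, because $p\sin\theta+p'\cos\theta=\gamma_2+v\cos\theta$.

**Lemma 1.** *For $E>0$, the equation $h'=\Phi(E-h^2/2)$ with $h(0)=0$ has an admissible solution on $[0,\pi/2]$, and $E^+=E-h(\pi/2)^2/2>0$. The function $e=E-\|\gamma\|^2/2$ satisfies*
$$\mathcal E(e)=E-h^2/2,\qquad p=\varphi(e),\qquad e'=-pv. \tag{11}$$
*Moreover, $E^+$ is nondecreasing in $E$.*

*Proof.* The function $\Phi$ is positive and $C^1$ on $(0,\infty)$, so a $C^2$ solution exists as long as $h^2/2<E$. The identities (11) follow from the definitions and (9). Differentiating the first one gives $v=h/\mathcal E'(e)$, which is positive for $\theta>0$. Hence $\gamma_1$ and $\gamma_2$ are positive and increasing for $\theta>0$.

If $h^2/2$ tended to $E$ at some angle in $(0,\pi/2]$, then $p$ would tend to zero there. This contradicts the last identity in (9). The solution thus exists on $[0,\pi/2]$, and $v=h/\mathcal E'(e)$ shows that it is admissible. Substituting $y=E-h(\theta)^2/2$ in (5) gives the formula for $E^+$.

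For monotonicity, let $\xi=\partial h/\partial E$, so that $dE^+/dE=(1-h\xi)(\pi/2)$. With $\Phi'$ evaluated at $E-h^2/2$, we have
$$\xi(0)=0,\qquad \xi'=\Phi'\cdot(1-h\xi),\qquad p'=-\Phi'\,hp.$$
It follows that
$$\Big(\frac{1-h\xi}{hp}\Big)'=-\frac1{h^2}.$$
Write $p_0=p(0)$. Since $p$ is nonincreasing, $hp\le p_0^2\theta$. Since $c$ increases from $p_0$, we have $h\ge p_0\sin\theta$. Integrating from $\theta$ to $\pi/2$ yields
$$\frac{1-h\xi}{hp}\Big|_{\pi/2}\ \ge\ \frac{1/\theta-\cot\theta}{p_0^2}-\frac{\xi(\theta)}{p(\theta)}.$$
The right side tends to zero as $\theta\downarrow0$. ∎

Now fix $Z$ and a minimizer $X$ in (4), and put $E=H(Z)$ and $r=\|X-Z\|_M$. Since $M(Z-X)\in\partial Q(X)$,
$$Q(X)=E-r^2/2,\qquad |\partial Q|(X)\le r. \tag{12}$$
Suppose that $r>0$, and let $N=(X-Z)/r$. For an admissible $h$ and $\theta\in(0,\pi/2]$, define
$$\Psi_\theta(W)=Q(W)+\tfrac\sigma2\|W-Z-cN\|_M^2+\tfrac\kappa2\|W-X\|_{I-M}^2.$$
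Let $W_\theta$ be a minimizer of $\Psi_\theta$, and set
$$V(\theta)=\Psi_\theta(W_\theta),\qquad R(\theta)=\sigma^2\big(\|W_\theta-Z-cN\|_M^2+\|W_\theta-X\|_{I-M}^2\big).$$
The quadratic $\Psi_\theta-\psi$ has Hessian $(L+\kappa)I$, so one call computes such a minimizer. Also
$$V(\pi/2)=H\big(Z+h(\pi/2)N\big).$$

**Lemma 2.** *The following hold without assuming (3).*

*(a) $|\partial Q|(W_\theta)^2\le R$ and $Q(W_\theta)\le V\le Q(W_\theta)+R/(2\sigma)$.*

*(b) $V\le Q(X)+\frac\sigma2(c-r)^2$. If $p(0)=r$, the last term is $O(\theta^2)$ as $\theta\downarrow0$.*

*(c) $V$ is locally Lipschitz on $(0,\pi/2]$, and almost everywhere*
$$\Big(\frac{V-E}{h}\Big)'\le\frac{p}{2\sin^2\theta}-\frac m2R. \tag{13}$$

*Proof.* Translate so that $Z=0$.

(a) Optimality gives
$$-\sigma M(W_\theta-cN)-\kappa(I-M)(W_\theta-X)\in\partial Q(W_\theta).$$
Coordinatewise convexity gives $\|Mx+(I-M)y\|^2\le\|x\|_M^2+\|y\|_{I-M}^2$. Both claims now follow from $0\le\kappa\le\sigma$.

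(b) Evaluate $\Psi_\theta$ at $X$. If $p(0)=r$, then $c-r=O(\theta^2)$ by (10), while $\sigma=O(\theta^{-2})$.

(c) Since $Q$ is coercive, the minimizers stay bounded on compact intervals of $\theta$. This gives the Lipschitz property. Fix $W\in\operatorname{dom}Q$ and write
$$S=Q(W)+\tfrac12\|W\|_M^2-E\ge0,\qquad Y=W-cN,\qquad d^2=\|Y\|_M^2+\|W-X\|_{I-M}^2.$$
Since $\|N\|_M=1$,
$$\frac{\Psi_\theta(W)-E}{h}=\frac Sh+\frac{\kappa}{2h}d^2-\frac{\langle MN,Y\rangle}{\sin\theta}-\frac{c}{2\sin\theta}.$$
Differentiate in $\theta$, using $Y'=-c'N$ and (10). The terms containing $\langle MN,Y\rangle$ cancel, because $\kappa c'/h=\cos\theta/\sin^2\theta$. As $c'\sin\theta+c\cos\theta=p$, the derivative is
$$-\frac{pS}{h^2}-\frac m2\sigma^2d^2+\frac{p}{2\sin^2\theta}.$$
At an interior point where $V$ is differentiable, the derivative of $(V-E)/h$ equals this expression at $W=W_\theta$. Dropping the first term proves (13). ∎

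### A.2 The upper bound

**Lemma 3.** *Assume (3) and $0<E=H(Z)\le\Delta$. Then $r\ge\Phi(E)>0$ and*
$$H\big(Z+\sqrt{2(E-E^+)}\,N\big)\le E^+.$$

*Proof.* Take $h$ from Lemma 1 and put $\bar h=h(\pi/2)=\sqrt{2(E-E^+)}$.

If $r<p(0)$, then $Q(X)>e(0)$. By (12) and (3), this gives $r\ge\varphi(e(0))=p(0)$, a contradiction. So $r\ge p(0)=\Phi(E)$.

If $r\ge\bar h$, testing $X$ in (4) gives
$$H(Z+\bar hN)\le E-r\bar h+\bar h^2/2\le E^+.$$

Otherwise $\|\gamma(0)\|\le r<\|\gamma(\pi/2)\|$, so $\|\gamma(\theta_0)\|=r$ for some $\theta_0\in[0,\pi/2)$. Then $Q(X)=e(\theta_0)$. We compare $V$ with
$$\bar V:=e+\frac{p^2}{2\sigma}=E-\frac h2\,(h+p\cot\theta).$$
Differentiation shows that $\bar V$ satisfies (13) with equality when $R$ is replaced by $p^2$. Hence $y=(V-\bar V)/h$ satisfies
$$y'\le\tfrac m2(p^2-R)\quad\text{almost everywhere}. \tag{14}$$

We first check that $\limsup_{\theta\downarrow\theta_0}y\le0$.

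- If $\theta_0>0$, then at $\theta_0$ we have $|r-c|\le\|\gamma-(c,0)\|=p/\sigma$. Lemma 2(b) gives $V(\theta_0)\le\bar V(\theta_0)$.
- If $\theta_0=0$, Lemma 2(b) gives $V\le e(0)+O(\theta^2)$, while $\bar V\ge e(\theta)\ge e(0)-O(\theta^2)$. Thus $y\le O(\theta)$.

Next, consider an angle at which $0<y\le p(0)/2$. Since $h+p\cot\theta=\gamma_1/\sin\theta\ge p(0)$, we have $\bar V<V\le E$. If $R<p^2$, Lemma 2(a) gives $e<Q(W_\theta)\le\Delta$, and then (3) gives $R\ge\varphi(e)^2=p^2$. This is a contradiction, so $R\ge p^2$.

By (14), $y'\le0$ almost everywhere on the set where $0<y\le p(0)/2$. The locally absolutely continuous function $y$ therefore cannot become positive after $\theta_0$. We conclude that $V(\pi/2)\le\bar V(\pi/2)=E^+$. ∎

**Theorem 1 (restated).** *Algorithm 1 with (6) has gap at most $e_T$ on $\mathcal C(\varphi,\Delta)$.*

*Proof.* We first show that $H(Z^0)\le E_1$, by the standard argument that turns a slope bound into an error bound. Let
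$$\chi(e)=\int_{e_1}^{\max\{e,e_1\}}\frac{dy}{\varphi(y)}.$$
For $t\in(0,1)$, let $W$ minimize the coercive lower semicontinuous function $\chi(Q(W))+t\|W-Z^0\|$. Comparison with $Z^0$ and (7) give
$$Q(W)\le\Delta,\qquad t\|W-Z^0\|\le\chi(\Delta)=\varphi(e_1).$$
Suppose that $Q(W)>e_1$. Fermat's rule and the sum rule with a Lipschitz term [18, Theorem 10.1 and Exercise 10.10] give an element of
$$\partial(\chi\circ Q)(W)=\partial Q(W)/\varphi(Q(W))$$
of norm at most $t<1$. This contradicts (3). Hence $Q(W)\le e_1$ and $H(Z^0)\le e_1+\varphi(e_1)^2/(2t^2)$. Now let $t\uparrow1$.

Lemma 3 and the monotonicity in Lemma 1 give $H(Z^{k-1})\le\min\{E_k,\Delta\}$ by induction. Finally, (12) and (3) give
$$\mathcal E(Q(X^T))\le H(Z^{T-1})\le E_T,$$
which is the claim. ∎

### A.3 The lower bound

**Theorem 2 (restated).** *In sufficiently large dimension, every solver has gap at least $e_T-\eta$ with probability at least $1-\eta$ on some instance satisfying (8).*

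*Proof.* The number $e_T$ is continuous in $D$. This follows from strict monotonicity in (7) and continuous dependence on parameters in the differential equation of Lemma 1. It therefore suffices to prove the claim with $e_k,E_k$ computed from an arbitrary $D'\in(0,D)$ in place of $D$. Rescale so that $D'=1<D$, and assume $\eta<e_T$. Put $p_k=\varphi(e_k)$.

**Step 1: the curve.** Define a unit-speed curve $\Gamma:[0,\bar s]\to\mathbb R^{T+1}$ by joining the following pieces.

- Start at the origin and move a distance $p_1$ along coordinate $1$.
- For $k=1,\dots,T$, let coordinates $(k,k+1)$ follow the arc $\gamma$ of Lemma 1 with $E=E_k$, keeping the other coordinates fixed. This arc runs from $(p_k,0)$ to $(h(\pi/2),p_{k+1})$.
- Continue along coordinate $T+1$ for a distance $e_{T+1}/p_{T+1}$.

By (9), the tangents agree at the junctions. So $\Gamma$ is $C^1$, and all its coordinates are nondecreasing. Let $s_k$ be the parameter at which arc $k$ starts, and let $s_{T+1}$ be the start of the last segment.

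Define a height $f$ by $f(0)=\Delta$, with $f'=-\varphi(f)$ up to $s_{T+1}$ and $f'=-p_{T+1}$ afterwards. By (7), $f(s_1)=e_1$. By (11), $f$ agrees with the function $e$ on each arc. Thus $f(s_k)=e_k$ and $f(\bar s)=0$. Using (9) on the arcs, we obtain
$$-f'\ge\varphi(f)\ \text{ on }[0,\bar s],\qquad \langle\Gamma,\Gamma'\rangle\ge-f'\ge p_{T+1}\ \text{ on }[s_1,\bar s]. \tag{15}$$
For $s\le s_k$, the vector $\Gamma(s)$ is supported on the first $k$ coordinates. For $s>s_k$, the vector $\Gamma'(s)$ has at most two nonzero coordinates, each of index at least $k$.

**Step 2: the instance.** Let $U=[u_1,\dots,u_{T+1}]$ have orthonormal columns supported on the first $n-1$ coordinates, so that $PU=\mu U$. Set
$$G=\varphi(\Delta),\qquad \rho_1=2\bar s+(\Delta+1)/G.$$
Choose $\ell>0$ so large that $K:=\Delta+1+G(\rho_1+\ell)$ satisfies $2K/\ell^2\le(D-1)/2$. For a constant $A\ge2G$ to be fixed below, define
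$$F(W)=\min_{0\le s\le\bar s}\big\{f(s)+A\|W-U\Gamma(s)\|\big\},\qquad B(W)=\Delta+1+G\|W\|,$$
$$Q(W)=\min\{F(W),B(W)\}+L\,(\|W\|-\rho_1-\ell)_+^2,\qquad \psi(W)=Q(W)-\tfrac12\langle W,PW\rangle.$$
Then $\psi$ is locally Lipschitz and bounded below, $Q^*=0$, and $Q(0)\le\Delta$. Since $\|\Gamma\|\le\bar s$ and $A\ge2G$,
$$F(W)\le B(W)\quad\Longrightarrow\quad\|W\|\le\rho_1\ \text{ and }\ Q(W)=F(W). \tag{16}$$

To verify (8), take $W$ with $Q(W)>0$, and let $s$ attain the minimum in $F(W)$.

- If $B(W)<F(W)$, then $W\ne0$. Moving toward the origin decreases $Q$ at rate at least $G$.
- If $F(W)\le B(W)$ and $W\ne U\Gamma(s)$, moving toward $U\Gamma(s)$ decreases $Q$ at rate at least $A$.
- Otherwise $Q(W)=f(s)$ and $s<\bar s$. By (15), moving forward along the curve decreases $Q$ at rate at least $\varphi(Q(W))$.

Every Fréchet subgradient at $W$ therefore has norm at least $\varphi(\min\{Q(W),\Delta\})$. This bound is continuous in $W$, so it also holds for limiting subgradients.

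**Step 3: a call reveals at most one column.** Define $\psi_k\ge\psi$ by restricting $s$ to $[0,s_k]$ in $F$. It depends only on $u_1,\dots,u_k$. We claim the following for $A$ large and $\delta>0$ small, both independent of $n$ and $U$. If $1\le k\le T$ and
$$|\langle u_j,Z\rangle|\le\delta\|Z\|\qquad\text{for all }j\ge k, \tag{17}$$
then $\psi$ and $\psi_k$ give the same answer to the call $(Z,\lambda)$, for every $\lambda>0$.

It suffices to show that $\psi_k(W)=\psi(W)$ for every $W\in\operatorname{prox}_{\psi/\lambda}(Z)$. Since $\psi_k\ge\psi$, the two sets of minimizers then coincide. The equality is clear if $B(W)\le F(W)$, so assume $F(W)<B(W)$.

Put $g=\lambda(W-Z)-PW$. For $\|S\|=\ell$, (16) gives $Q(W+S)-Q(W)\le K$. Global optimality of $W$ then implies
$$0\le K+\langle g,S\rangle+\tfrac12\langle S,(\lambda I-P)S\rangle. \tag{18}$$
Take $S$ along the last coordinate with both signs and add the two inequalities. This gives $\lambda\ge L-2K/\ell^2$, and hence
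$$a:=\lambda-\mu\ \ge\ a_0:=(D+1)/2>1.$$
In particular, a call with a longer step never lands in the valley.

Taking $S$ opposite to $g$ in (18) gives $\|g\|\le K/\ell+\lambda\ell/2$. Since $\lambda\ge1$ and $Z=W-(PW+g)/\lambda$,
$$\|Z\|\le\rho_2:=(1+L)\rho_1+K/\ell+\ell/2.$$

Let $s$ attain the minimum in $F(W)$, so that $\|W-U\Gamma(s)\|\le K/A$. Suppose that $s>s_k$. For $t$ slightly below $s$, the point $W(t)=W+U\Gamma(t)-U\Gamma(s)$ satisfies $Q(W(t))\le Q(W)+f(t)-f(s)$. Optimality of $W$ therefore gives
$$0\ge f'(s)+\langle g,U\Gamma'(s)\rangle=f'(s)+a\langle W,U\Gamma'(s)\rangle-\lambda\langle Z,U\Gamma'(s)\rangle.$$
Divide by $a$, and use (15), (17) and $\lambda/a\le1+\mu$ to get
$$0\ge(1-1/a_0)\,p_{T+1}-K/A-2(1+\mu)\delta\rho_2.$$
This is false for $A$ large and $\delta$ small. Hence $s\le s_k$, which proves the claim.

**Step 4: a good output needs the last column.** Let $s_\eta>s_T$ satisfy $f(s_\eta)=e_T-\eta$. Then $\Gamma_{T+1}(s_\eta)>0$. Increase $A$ and decrease $\delta$ so that
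$$\Gamma_{T+1}(s_\eta)-\Delta/A>\delta\rho_1.$$
If $Q(\hat W)<e_T-\eta$, then $\|\hat W\|\le\rho_1$, and $\hat W$ lies within $\Delta/A$ of $U\Gamma(s)$ for some $s>s_\eta$. Hence $\langle u_{T+1},\hat W\rangle>\delta\|\hat W\|$. Any output satisfying (17) with $k=T+1$ therefore has $Q(\hat W)\ge e_T-\eta$.

**Step 5: random rotation.** Draw $U$ uniformly and fix the solver's seed. Consider the auxiliary run in which call $k$ is answered using $\psi_k$. We may assume that it makes exactly $T$ calls. Let $Z_1,\dots,Z_T$ be its query points and $Z_{T+1}$ its output.

The point $Z_k$ depends only on $u_1,\dots,u_{k-1}$. Given these columns, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Markov's inequality gives
$$\Pr\big(|\langle u_j,Z_k\rangle|>\delta\|Z_k\|\big)\le\frac{1}{\delta^2(n-T-1)}.$$
For large $n$, a union bound shows that with probability at least $1-\eta$, every $Z_k$ satisfies (17) at index $k$. On this event, Step 3 and induction show that the auxiliary run is the true run. Step 4 then gives $Q(\hat W)\ge e_T-\eta$.

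Averaging over the seed yields a fixed $U$ with the required probability. Letting $\eta\downarrow0$ and applying Theorem 1 proves the minimax identity. ∎

### A.4 The PL case

**Theorem 3 (restated).** *Under PL, $e_T=(1-\omega^2)^2\cos^{2(T-1)}(\pi\omega/2)\Delta$, and the constant factor $\beta=\sin(\pi\omega/2)/\omega$ attains it.*

*Proof.* Here $\mathcal E(e)=(1+\nu)e$ and $\Phi(y)=\omega\sqrt{2y}$. Equation (7) gives $e_1=(1-\omega^2)^2\Delta$. Equation (5) reads $2\arccos\sqrt{E^+/E}=\pi\omega$. This proves the formula for $e_T$.

By the proof of Theorem 1, it remains to show that $E=H(Z)\le\Delta$ implies
$$H(Z+\beta(X-Z))\le E\cos^2(\pi\omega/2). \tag{19}$$
If $r=0$, then $E=0$ by (12) and (3), and the step leaves $H$ unchanged.

Otherwise apply Lemma 2 with $h=r\sin(\omega\theta)/\omega$. This function is admissible, with $p'=-\omega^2h$ and
$$\frac1\nu+\frac1\sigma=\frac{mp}{\omega^2}.$$
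By Lemma 2(b), $V<E$ for small $\theta$. As long as $V\le E$, Lemma 2(a) and PL give
$$V\le\frac R2\Big(\frac1\nu+\frac1\sigma\Big),\qquad\text{that is,}\qquad \frac m2R\ge\frac{\omega^2V}{p}.$$
Substituting this into (13) yields
$$\Big(\frac V{hp}\Big)'\le-\frac E{h^2}+\frac1{2\sin^2\theta}.$$
Thus the function
$$\frac V{hp}-\frac{E\omega\cot(\omega\theta)}{r^2}+\frac{\cot\theta}2$$
is nonincreasing. Its upper limit at zero is at most zero, because $V\le E-r^2/2+O(\theta^2)$ and $hp=r^2\theta(1+O(\theta^2))$. Therefore
$$V\le E\cos^2(\omega\theta)-\tfrac12hp\cot\theta<E.$$
So $V$ never reaches $E$, and the bound holds on all of $(0,\pi/2]$. At $\theta=\pi/2$ it is (19). ∎

### A.5 Stationarity

**Theorem 4 (restated).** *The minimax value of $\mathbb E|\partial Q|(\hat W)^2$ is $D\Delta/\tau_T$. It is attained with descent, and no smaller squared tolerance can be guaranteed with a fixed positive probability.*

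*Proof.* **Lower bound.** Let $\epsilon^2<\epsilon_1^2<\Delta/\tau_T$, and put $e^*=\Delta-\tau_T\epsilon_1^2>0$. Choose a profile equal to $\epsilon_1$ on $[e^*/2,\infty)$. For $k<T$, equations (7) and (5) give
$$e_1=\Delta-\epsilon_1^2,\qquad e_{k+1}=e_k-\tfrac{\pi^2}{8}\epsilon_1^2,$$
so $e_T=e^*$. For $\eta<e^*/2$, Theorem 2 and (8) give $|\partial Q|(\hat W)\ge\epsilon_1>\epsilon$ with probability at least $1-\eta$. Both lower bounds follow.

**Upper bound.** Run Algorithm 1 with $\beta_k\equiv\pi/2$. We split the initial gap into three kinds of terms.

First, for $t\in(0,1]$, let $\tilde W_t$ minimize
$$Q(W)+\tfrac12\|W-Z^0\|^2_{M+(1/t-1)I},$$
which takes one call. The optimal value is at most $Q(Z^0)$ and equals $H(Z^0)$ at $t=1$. As in Lemma 2, it is locally Lipschitz, and its derivative is almost everywhere
$$-\frac{\|\tilde W_t-Z^0\|^2}{2t^2}\le-\tfrac12|\partial Q|(\tilde W_t)^2.$$
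For $t$ uniform on $(0,1)$, this gives
$$Q(Z^0)-H(Z^0)\ge\tfrac12\,\mathbb E|\partial Q|(\tilde W_t)^2. \tag{20}$$

Second, for $1\le k<T$, apply Lemma 2 to $(Z,X)=(Z^{k-1},X^k)$ with $h=r\theta$. Denote the minimizer by $W^k_\theta$. Inequality (13) becomes
$$\Big(\frac{V-E}{\theta}+\frac{r^2}2\cot\theta\Big)'\le-\frac R2.$$
By Lemma 2(b), the expression in parentheses has upper limit at most zero as $\theta\downarrow0$. For $\theta$ uniform on $(0,\pi/2)$, integration gives
$$H(Z^{k-1})-H(Z^k)\ge\tfrac{\pi^2}8\,\mathbb E|\partial Q|(W^k_\theta)^2. \tag{21}$$
If $r=0$, take $W_\theta^k=X^k$, and both sides vanish.

Third, (12) gives
$$H(Z^{T-1})\ge\tfrac12|\partial Q|(X^T)^2. \tag{22}$$

The solver chooses in advance which point to compute and output:

- $\tilde W_t$, with probability $1/(2\tau_T)$;
- $W_\theta^k$, with probability $\pi^2/(8\tau_T)$ for each $1\le k<T$;
- $X^T$, with probability $1/(2\tau_T)$.

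Each choice takes at most $T$ calls and uses no function values. Summing (20)–(22) gives $\mathbb E|\partial Q|(\hat W)^2\le\Delta/\tau_T$.

It remains to check descent. This is immediate for $\tilde W_t$. It holds for $X^T$ because $H(Z^k)$ is nonincreasing by (21). For $W_\theta^k$, the inequality $\theta/2\le\tan(\theta/2)$ gives
$$0\le\sigma(c-r)=r\,\frac{\theta-\sin\theta}{\sin\theta-\theta\cos\theta}\le r.$$
Since $\sigma\ge1$, parts (a) and (b) of Lemma 2 yield
$$Q(W_\theta^k)\le Q(X^k)+r^2/2=H(Z^{k-1})\le Q(Z^0).\qquad∎$$
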